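\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Simultaneous inference for partial areas under ROC curves---with finite-sample error control at no first-order cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct multiple contrast tests for partial areas under receiver operating characteristic (ROC) curves that control the family-wise error rate at every sample size and for every distribution of the biomarkers. Any number of markers, contrasts and curve segments may be examined at once. The bootstrap test of Wechsung and Konietschke was known to control this rate in the limit, for one segment and a fixed smooth distribution. We show that its size over their model can be arbitrarily close to one, however large the samples. If the variances do not degenerate and the ROC curves satisfy a continuity condition, the new tests have asymptotically exact level and the same local power as the bootstrap test. That condition is necessary and sufficient for a centred normal limit of the estimator. Our error bounds are uniform in the distribution and allow the number of hypotheses to grow exponentially in a power of the sample size.
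\end{abstract}

\section{Introduction}

Whether a biomarker is fit for clinical use is decided in diagnostic trials, where its values in diseased subjects are set against those in non-diseased subjects. Each cut-off value gives the marker a false positive rate and a true positive rate, and the receiver operating characteristic (ROC) curve records these pairs. A clinician will only consider cut-offs whose false positive rate is at most some $p$ and whose true positive rate is at least some $q$. Yang et al.\ \cite{yang} therefore judged a marker by the part of the area under the curve (AUC) that lies in $[0,p]\times[q,1]$. They derived a large-sample test for the difference of two such \emph{partial AUCs}.

Many trials involve several markers, readers or devices and thus raise several questions at once. Multiple contrast tests answer them jointly while bounding the family-wise error rate, the probability of at least one false rejection. Konietschke et al.\ \cite{kas} developed such tests for the total AUC, and Wechsung and Konietschke \cite{wk} extended them to the partial AUC. The main result of the latter paper, its Theorem 3, says that a studentized bootstrap test controls the family-wise error rate asymptotically. To our knowledge it is still the most general result on this problem. It concerns one pair $(p,q)$, a fixed number of markers, comparable group sizes, and a fixed distribution with positive continuous densities at the relevant quantiles. Two problems are left open in \cite[Section 6]{wk}: inference for several pairs $(p,q)$ at once, and approximations that are uniform in the distribution, as needed for local power.

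We solve both problems and replace the asymptotic guarantee by one for finite samples. Our main result, Theorem \ref{thm:main}, provides a critical value that controls the family-wise error rate without any condition on the marker distributions, the group sizes or the number of hypotheses. It also bounds the distance of this critical value from the ideal one, which would be used if the sampling distribution were known. The same bound holds for the ordinary bootstrap, which is thereby justified well beyond the setting of \cite{wk}. Theorem \ref{thm:explicit} obtains finite-sample control from a single bootstrap quantile and an explicit correction. Two further results mark the limits of the earlier approach: Theorem \ref{thm:normal} determines exactly when the estimator has a centred normal limit, and Theorem \ref{thm:failure} shows that the uncorrected test is not uniformly valid.

Several ideas come from earlier work. Maximizing over a confidence set of distributions is the device of Berger and Boos \cite{bb} and of Romano and Wolf \cite{rw}, who obtained valid and asymptotically efficient intervals for one bounded mean. The device gives validity at once. Our task is to show that it costs little for a high-dimensional parameter that need not be differentiable. For this we combine a variational formula for trimmed means \cite{ru}, familiar from partial AUC maximization \cite{zhu}, with the Gaussian approximations of Chernozhukov et al.\ \cite{cckk}. Theorem \ref{thm:normal} is an analogue of Stigler's theorem on the trimmed mean \cite{stigler}, and the mechanism behind Theorem \ref{thm:failure} is the bootstrap failure studied in \cite{duembgen,fs}. For untrimmed parameters, recent work includes quasi-randomization tests for multivariate Mann--Whitney effects \cite{dobler} and finite-sample AUC bounds obtained by projecting confidence bands \cite{xu}.

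Section \ref{sec:model} sets up the model and the hypotheses, and Section \ref{sec:test} defines the tests. Section \ref{sec:results} states the results. Section \ref{sec:discussion} discusses their consequences for accuracy and power, together with their limitations. The proofs are in the appendix.

\section{The statistical model---segments, hypotheses and regularity}\label{sec:model}

Every subject contributes one marker value for each of $\kappa$ factor level combinations.

\begin{definition}
A \emph{model} is a pair $P=(P^{(0)},P^{(1)})$ of arbitrary Borel probability measures on $\R^\kappa$, with marginal distribution functions $F_1,\dots,F_\kappa$ and $G_1,\dots,G_\kappa$. Under $\Pr_P$, the non-diseased observations $\xi_1,\dots,\xi_\alpha\sim P^{(0)}$ and the diseased observations $\eta_1,\dots,\eta_\beta\sim P^{(1)}$ are independent. Their two empirical measures form the random model $\PP$. We write
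\[
N=\alpha\wedge\beta\ge2,\qquad \tau=(1/\alpha+1/\beta)^{1/2}.
\]
\end{definition}

\begin{definition}
A \emph{segment} is a point $(p,q)\in[0,1]^2$. We always put $u=1-p$ and $v=1-q$. The partial AUC of two distribution functions $F,G$ is
\[
\theta_{p,q}(F,G)=\int_u^1\!\int_0^v \ind\{F^{-1}(r)<G^{-1}(r')\}\dd r'\dd r ,
\]
where $F^{-1}(r)=\inf\{x:F(x)\ge r\}$. The \emph{height} and the \emph{width} are defined for all real $u,v$, with $\sup\emptyset=0$, by
\[
H(u,v)=\sup\{(v-G(x))_+:F(x)\ge u\},\qquad
W(u,v)=\sup\{(F(y-)-u)_+:G(y-)\le v\}.
\]
We write $H_i,W_i$ for the height and width of $(F_i,G_i)$.
\end{definition}

If $F$ is continuous at $F^{-1}(u)$ and $G$ at $G^{-1}(v)$, then $\theta_{p,q}=\Pr\{F^{-1}(u)<\xi<\eta\le G^{-1}(v)\}$ for independent $\xi\sim F$ and $\eta\sim G$. This is the parameter of \cite{wk}, and $\theta_{1,0}$ is the total AUC. Height and width are the lengths of the right and the lower edge of the region whose area is $\theta_{p,q}$.

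For $j=1,\dots,d$ we are given a segment $(p_j,q_j)$ and a vector $c_j\in\R^\kappa$, usually a contrast, scaled so that $\sum_i|c_j(i)|=1$. The hypotheses are
\begin{equation}\label{eq:hyp}
\mathcal H_0^j:\ \vartheta_j(P)=0,\qquad\text{where}\quad \vartheta_j(P)=\sum_{i=1}^\kappa c_j(i)\,\theta_{p_j,q_j}(F_i,G_i).
\end{equation}
The following quantity will govern the accuracy of the tests.

\begin{definition}
For $x>0$, let $\omega_P(x)$ be $x$ plus the largest of the numbers
\[
\ind\{u_j>0\}\big[H_i(u_j-x,v_j)-H_i(u_j+x,v_j)\big],\qquad
\ind\{v_j<1\}\big[W_i(u_j,v_j+x)-W_i(u_j,v_j-x)\big],
\]
where $i\le\kappa$ and $j\le d$. We call $P$ \emph{regular} if $\omega_P(x)\to0$ as $x\to0$.
\end{definition}

For $p,q\in(0,1)$, regularity means that no ROC curve runs along the right or the lower edge of $[0,p]\times[q,1]$. It requires no densities. For the total AUC, $\omega_P(x)=x$ in every model. Under the smoothness assumption of \cite[Definition 2]{wk}, the functions $G_i\circ F_i^{-1}$ and $F_i\circ G_i^{-1}$ are Lipschitz near $u$ and $v$, respectively, so that $\omega_P(x)=O(x)$.

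\section{A nonparametric estimator and three critical values}\label{sec:test}

We estimate $\vartheta_j(P)$ by $\vartheta_j(\PP)$, a linear combination of trimmed Mann--Whitney statistics. Throughout we fix a level $\delta\in(0,1)$ and a constant $\varrho\in[0,1]$. A positive $\varrho$ keeps the standard errors away from zero.

\begin{definition}
The \emph{scores} of $P$ are the monotone $[0,1]$-valued functions
\[
f_{ij}^P(x)=(v_j-G_i(x))_+\wedge H_i(u_j,v_j),\qquad g_{ij}^P(y)=(F_i(y-)-u_j)_+\wedge W_i(u_j,v_j).
\]
Define $f^P:\R^\kappa\to\R^d$ by $f_j^P(z)=\sum_ic_j(i)f_{ij}^P(z(i))$, and $g^P$ likewise. Put
\[
\Sigma(P)=\frac{\cov_{P^{(0)}}(f^P)}{\alpha}+\frac{\cov_{P^{(1)}}(g^P)}{\beta},\qquad
\sigma_j(P)^2=\Sigma(P)_{jj},\qquad s_j(P)^2=\sigma_j(P)^2+\varrho^2\tau^2 .
\]
\end{definition}

\begin{definition}
The test with the possibly random critical value $t\in[0,\infty]$ rejects $\mathcal H_0^j$ if $|\vartheta_j(\PP)|/s_j(\PP)>t$. Here $0/0=0$, and $x/0=\infty$ for $x>0$. For a model $Q$ and $x\in(0,1)$ let
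\begin{gather*}
R_Q=\max_{j\le d}\frac{|\vartheta_j(\PP)-\vartheta_j(Q)|}{s_j(\PP)},\qquad
\err_Q(t)=\Pr\nolimits_Q\{R_Q>t\},\\
t_Q(x)=\min\{y\in[0,\infty]:\err_Q(y)\le x\}.
\end{gather*}
\end{definition}

Thus $\err_P(t)$ is the probability that at least one of the intervals $\vartheta_j(\PP)\pm t\,s_j(\PP)$ misses its target; for $t=\infty$ each interval is $\R$. It bounds the family-wise error rate whichever hypotheses are true, and it equals that rate if all of them are true. The ideal critical value $t_P(\delta)$ depends on the unknown $P$.

\begin{definition}
Let $D(P,Q)$ be the largest uniform distance between the joint distribution functions of two coordinates $i,i'$, possibly equal, under $P^{(k)}$ and under $Q^{(k)}$, for $k=0,1$. Put
\[
\eps=\Big(\frac{\log(4\kappa^2N^3/\delta)}{2N}\Big)^{1/2}+\frac2N .
\]
The \emph{bootstrap} and the \emph{worst-case} critical values are
\[
t^*=t_{\PP}(\delta),\qquad t^\sharp=\sup\big\{t_Q(\delta-\delta/N):D(Q,\PP)\le\eps\big\}.
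\]
\end{definition}

Clearly $t^*\le t^\sharp$. Both are invariant under increasing bijections of the individual marker scales. They therefore depend on the data only through the ranks, and in particular they are measurable.

For $\varrho=0$ and one segment, $t^*$ gives the test of \cite{wk}, apart from the treatment of the boundary order statistics: there, $u$ and $v$ are rounded up to values attained by the empirical distribution functions. For continuous marginals this moves $u$ and $v$ by $O_{\Pr}(N^{-1}\log N)$, in the sample and in a bootstrap sample. The difference is asymptotically negligible in their setting and in the example proving Theorem \ref{thm:failure}.

The third critical value avoids the supremum.

\begin{definition}\label{def:explicit}
Let $\hat\omega=\omega_{\PP}(3\eps)$, $\hat m=\min_js_j(\PP)/\tau$, $\nu=4\hat\omega/\hat m^2$ and $\delta'=\delta\,(e^{-4\eps^{1/4}}-4\hat\omega)$. If $\nu<1$ and $\delta'>0$, put
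\[
\bar t=\frac{(1+\nu)^{1/2}\,t_{\PP}(\delta')+a/\hat m}{(1-\nu)^{1/2}},\qquad
a=6\hat\omega\Big(\log\frac{4(\kappa+d)}{\delta\hat\omega}\Big)^{1/2}+\eps^{1/4}\log\frac{dN}{\delta}.
\]
Otherwise put $\bar t=\infty$.
\end{definition}

Finite families \eqref{eq:hyp} also cover $k$ contrasts on an arbitrary set $\mathcal I\subset[0,1]^2$ of segments. Divide the unit square into $N^2$ equal squares and select one point of $\mathcal I$ from each square that meets it, so that $d\le kN^2$. To any $(p,q)\in\mathcal I$ assign the interval of its selected point $(p',q')$, extended at both ends by $|p-p'|+|q-q'|\le2/N$. By the Lipschitz property in Lemma \ref{lem:var}, all these intervals cover their targets if and only if the $d$ selected ones do. Our statements about $\err_P$ therefore apply to the whole of $\mathcal I$.

\section{Theoretical main results}\label{sec:results}

The partial AUC is not differentiable at every model. We work with a variational formula instead.

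\begin{lemma}\label{lem:var}
Let $\varphi_G(x)=(v-G(x))_+$ and $\chi_F(y)=(F(y-)-u)_+$. Then
\begin{equation}\label{eq:var}
\theta_{p,q}(F,G)=\max_{h\in\R}\Big\{\int\varphi_G\wedge h\dd F-uh\Big\}=\max_{w\in\R}\Big\{\int\chi_F\wedge w\dd G-qw\Big\},
\end{equation}
and the maxima are attained at $H(u,v)$ and $W(u,v)$. Moreover,
\[
\theta_{p,q}(F,G)=\int_u^1H(r,v)\dd r=\int_0^vW(u,r)\dd r.
\]
The partial AUC is separately convex in $F$ and $G$. It is $1$-Lipschitz in each of $p$ and $q$ and, for the uniform norm, in each of $F$ and $G$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Suppose that $D(P',P)\le x$.
\begin{enumerate}
\item[(a)] The heights and widths of $P'$ at $(u_j,v_j)$, and its scores, differ from those of $P$ by at most $\omega_P(x)$. Also, $\omega_{P'}(y)\le\omega_P(x+y)+x$ for $y>0$.
\item[(b)] Each entry of the covariance matrices of $f^P$ and $g^P$ changes by at most $3x$ when it is computed under $P'$ instead of $P$.
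\item[(c)] $|s_j(P')^2-s_j(P)^2|\le4\omega_P(x)\tau^2$ for every $j$.
\end{enumerate}
\end{lemma}

The next lemma is the central step. The scores of a single model linearize the estimator under all neighbouring models, including the discrete ones from which the bootstrap draws.

\begin{lemma}\label{lem:lin}
Every model $Q$ satisfies $\Pr_Q\{D(\PP,Q)>\eps\}\le\delta/N$. Suppose further that $D(P,Q)\le2\eps$, $\omega\ge\omega_P(3\eps)$ and $\gamma\in(0,1)$, and let
\[
S=\int f^P\dd(\PP^{(0)}-Q^{(0)})+\int g^P\dd(\PP^{(1)}-Q^{(1)}).
\]
With $\Pr_Q$-probability at least $1-\gamma-\delta/N$, we have for all $j$
\[
|\vartheta_j(\PP)-\vartheta_j(Q)-S_j|\le3\omega\tau\Big(\log\frac{4(\kappa+d)}{\gamma}\Big)^{1/2},\qquad |s_j(\PP)^2-s_j(P)^2|\le4\omega\tau^2 .
\]
\end{lemma}

A first consequence is the exact scope of the limit theorem in \cite[Theorem 2]{wk}.

\begin{theorem}\label{thm:normal}
Fix a model $P$ and one segment $(p,q)\in(0,1)^2$, and let $c_1,\dots,c_\kappa$ be the coordinate vectors. Let $N\to\infty$ with $\alpha/(\alpha+\beta)\to\lambda\in(0,1)$. The following are equivalent.
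\begin{enumerate}
\item[(i)] $\tau^{-1}(\vartheta(\PP)-\vartheta(P))$ converges weakly to a centred, possibly degenerate, normal law.
\item[(ii)] $P$ is regular.
\item[(iii)] Each map $(p',q')\mapsto\theta_{p',q'}(F_i,G_i)$ has both partial derivatives at $(p,q)$.
\end{enumerate}
\end{theorem}

Smooth models lie arbitrarily close to irregular ones. Assuming smoothness therefore does not protect the bootstrap test.

\begin{theorem}\label{thm:failure}
Let $\varrho=0$ and $x<1$. There is an integer $K$ with the following property. Consider $\kappa=2K$ markers, the segment $p=q=1/2$ and the single contrast $c=(1,\dots,1,-1,\dots,-1)^\top/(2K)$ with $K$ entries of each sign. For every sufficiently large $N=\alpha=\beta$ there is a model $P$, with independent markers and smooth positive densities, that satisfies the null hypothesis and has $\err_P(t^*)>x$.
\end{theorem}

This contrast is a main effect in a $2\times K$ factorial design. To state the main theorem, put
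\[
\ell=\log\big(\kappa d(\alpha+\beta)\big),\qquad \omega=\omega_P(4\eps),\qquad
\Delta=\omega\log\Big(2+\frac{\kappa d}{\omega}\Big)+\Big(\frac{\ell^5}{N}\Big)^{1/4}.
\]

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\ge2$, the number $\kappa$, the family \eqref{eq:hyp} and the model $P$ be arbitrary.
\begin{enumerate}
\item[(a)] The worst-case test controls the family-wise error rate in the strong sense:
\[
\err_P(t^\sharp)\le\delta .
\]
If $\varrho>0$, then always $t^\sharp\le\varrho^{-1}\{\log(8\kappa/\delta)\}^{1/2}$.
\item[(b)] Suppose that $\min_j\sigma_j(P)\ge\sigma_0\tau$ with $\sigma_0>0$. There is a constant $C$, depending only on $\delta$ and $\sigma_0$, such that both $t=t^\sharp$ and $t=t^*$ satisfy
\[
|\err_P(t)-\delta|\le C\Delta .
\]
If $C\Delta\le1$, then also $|t-t_P(\delta)|\le C\Delta$ with probability at least $1-\delta/N$.
\item[(c)] Suppose only that $\max_j\sigma_j(P)\ge\sigma_0\tau$, but let $\varrho>0$. Then the conclusions of (b) hold with $\ell^{1/2}\Delta$ in place of $\Delta$, and with $C$ depending on $\varrho$ as well.
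\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:explicit}
We always have $\bar t\ge t^\sharp$, and hence $\err_P(\bar t)\le\delta$. Under the assumption of Theorem \ref{thm:main}(b), its conclusions hold for $t=\bar t$ with $\bar\Delta=\Delta+(\ell^{13}/N)^{1/8}$ in place of $\Delta$.
\end{theorem}

\begin{corollary}\label{cor:fixed}
Fix $\kappa$, the contrasts, one segment and a model with $\omega_P(x)=O(x)$. Let $\alpha/(\alpha+\beta)\to\lambda\in(0,1)$, and suppose that the $\kappa$ estimated partial AUCs have a nonsingular asymptotic covariance matrix. Then the conclusions of Theorem \ref{thm:main}(b) hold for large $N$ with $N^{-1/2}\log^{3/2}N$ in place of $\Delta$, and with $C$ independent of $N$.
\end{corollary}

\begin{corollary}\label{cor:power}
Under the assumption of Theorem \ref{thm:main}(b), let $Z\sim\mathcal N(0,\Sigma(P))$ and let $z(\delta)$ be the $(1-\delta)$-quantile of $\max_j|Z_j|/s_j(P)$. For both $t^\sharp$ and $t^*$, the probability of rejecting at least one hypothesis differs from
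\[
\Pr\Big\{\max_j\frac{|Z_j+\vartheta_j(P)|}{s_j(P)}>z(\delta)\Big\}
\]
by at most $C\Delta\{\log(ed)\}^{1/2}$, where $C$ depends only on $\delta$ and $\sigma_0$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Accuracy of the error rate}

For a fixed family, a fixed regular model and comparable group sizes, $\Delta$ and $\bar\Delta$ tend to zero. If the variances do not degenerate, all three tests are then asymptotically exact. The statement for $t^*$ recovers \cite[Theorem 3]{wk} without densities and for several segments.

The design may also grow. If $\omega_P(x)\le K_0x^{1/2}$, then $\Delta$ is at most $(\ell^5/N)^{1/4}$ times a constant depending on $K_0$ and $\delta$. This is the rate obtained in \cite{cckk} for bootstrapped sample means. It tends to zero when $\ell=o(N^{1/5})$, even for very unequal groups. When all segments in $[0,1]^2$ are examined, some variances necessarily vanish, and part (c) applies. For example, with fixed markers and contrasts and comparable groups, it gives asymptotic exactness over the whole square whenever the ROC curves are H\"older continuous bijections of $[0,1]$ with H\"older continuous inverses and one selected variance does not degenerate. For $\varrho>0$, part (a) keeps the interval lengths of order $\{\log(8\kappa/\delta)/N\}^{1/2}$ at irregular models too.

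\subsection{Local power}

Let the family be fixed and the group sizes comparable. Suppose that $D(P_N,P)\to0$, where $P$ is regular and satisfies the assumption of Theorem \ref{thm:main}(b). Lemma \ref{lem:stab} gives $\omega_{P_N}(4\eps)\to0$ and $\Sigma(P_N)=\Sigma(P)+o(\tau^2)$. Corollary \ref{cor:power}, applied to $P_N$, then yields the local power function asked for in \cite{wk}, and it is the same for $t^\sharp$ and $t^*$. For one hypothesis the power is
\[
\Pr\big\{|\mathcal N(0,1)+\vartheta_1(P_N)/\sigma_1(P)|>\Phi^{-1}(1-\delta/2)\big\}+o(1).
\]

This settles a basic case of the efficiency conjecture in \cite{wk}. Let $\kappa=2$ and $c=(1,-1)^\top/2$. Suppose that the markers have a common ROC curve, in the sense that $F_1=F_2$ and $G_1=G_2$ after an increasing change of one scale. Then $\sigma_1(P)^2$ is a weighted sum of the mean squared differences between the scores of the two markers. The scores for $(p,q)$ arise from those for $(1,0)$ through the maps $x\mapsto(x-q)_+\wedge H$ and $x\mapsto(x-u)_+\wedge W$. These are $1$-Lipschitz and the same for both markers, so the partial AUC has a variance no larger than the total AUC. For local alternatives of equal effect size, the comparison made in \cite{wk}, its limiting power is therefore at least as large, however strongly the markers depend on each other.

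\subsection{Conclusion}

Finite-sample control of the family-wise error rate for partial AUCs requires no assumption on the marker distributions, and at regular non-degenerate models it costs nothing to first order. The practical reach of the two new critical values is more limited. We have no efficient algorithm for the supremum in $t^\sharp$. The value $\bar t$ needs only one bootstrap quantile, but its constants are crude, and it is infinite at the sample sizes of ordinary trials. We do not claim that the exponents in our bounds are optimal. For applications, Theorem \ref{thm:main} supports one joint bootstrap over all markers and segments. Theorem \ref{thm:failure} shows when to distrust it, namely when an ROC curve runs close to an edge of the chosen rectangle.

\appendix
\section{Proofs}

We use the inequalities of Hoeffding and Bernstein, the Gaussian isoperimetric inequality, and the DKW inequality $\Pr\{\|\FF-F\|_\infty>x\}\le2e^{-2nx^2}$ for the empirical distribution function of $n$ observations \cite{massart}. We also need three results on rectangles in $\R^d$, each with an absolute constant $C$. In them, $Z$ is a centred normal vector with unit variances.
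\begin{enumerate}
\item[(G1)] If a sum of $n\ge3$ independent centred vectors, each of maximum norm at most $b$, has the covariance of $Z$, then its rectangle probabilities differ from those of $Z$ by at most $C\{b^2\log^5(dn)\}^{1/4}$ \cite[Theorem 2.1]{cckk}.
\item[(G2)] If the covariance entries of another centred normal vector differ from those of $Z$ by at most $x$, then the rectangle probabilities differ by at most $Cx^{1/2}\log(ed)$ \cite[Proposition 2.1]{cckk}.
\item[(G3)] Moving each face of a rectangle by at most $x$ changes its probability under $Z$ by at most $Cx\{\log(ed)\}^{1/2}$. This is Nazarov's inequality \cite[Lemma A.1]{cck}.
\end{enumerate}
Note that $N^{-1/2}\le\tau\wedge\eps$ and $\alpha^{-1/2}+\beta^{-1/2}\le\sqrt2\,\tau$. The range of each $f_j^P$ and $g_j^P$ has length at most one. Hence $\sigma_j(P)\le\tau/2$, and under $\Pr_Q$ the vector $S$ of Lemma \ref{lem:lin} is a sum of independent centred vectors: $\alpha$ of them have maximum norm at most $1/\alpha$, and $\beta$ of them at most $1/\beta$.

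\begin{proof}[Proof of Lemma \ref{lem:var}]
Integrating out one variable gives
\[
\theta_{p,q}(F,G)=\int_u^1\varphi_G(F^{-1}(r))\dd r=\int_0^v\chi_F(G^{-1}(r))\dd r .
\]
Convexity and the Lipschitz properties follow. For $r\in(0,1)$ and real $u',v'$ we have
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\varphi_G(F^{-1}(r))&\ge H(u',v)\ \text{ if } r<u',&\qquad \varphi_G(F^{-1}(r))&\le H(u',v)\ \text{ if } r>u',\\
\chi_F(G^{-1}(r))&\le W(u,v')\ \text{ if } r<v',& \chi_F(G^{-1}(r))&\ge W(u,v')\ \text{ if } r>v'.
\end{aligned}
\end{equation}
For the first line, $F(x)\ge u'>r$ implies $x\ge F^{-1}(r)$, the function $\varphi_G$ is non-increasing, and $F(F^{-1}(r))\ge r$. For the second, $G(G^{-1}(r)-)\le r$, the function $\chi_F$ is non-decreasing, and $G(y-)\le v'<r$ implies $y\le G^{-1}(r)$. The monotone functions $H(\cdot,v)$ and $W(u,\cdot)$ are continuous almost everywhere, so \eqref{eq:sandwich} gives the two integral formulas. Finally,
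\[
\int\varphi_G\wedge h\dd F=\int_0^1\varphi_G(F^{-1}(r))\wedge h\dd r\le uh+\theta_{p,q}(F,G),
\]
with equality at $h=H(u,v)$ by \eqref{eq:sandwich}. In the same way $\int\chi_F\wedge w\dd G\le\theta_{p,q}(F,G)+qw$, with equality at $w=W(u,v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
(a) Let $H',W'$ belong to $P'$, and suppress $i$. The definitions give, for all real $u,v$,
\begin{align*}
H(u+x,v)-x&\le H'(u,v)\le H(u-x,v)+x,\\
W(u,v-x)-x&\le W'(u,v)\le W(u,v+x)+x .
\end{align*}
In every model, $H(0,v)=v$ and $W(u,1)=1-u$ for $u,v\in[0,1]$. With the monotonicity of $H$ and $W$, this proves the claims on heights, widths and $\omega_{P'}$. The claim on the scores follows because the minimum of two numbers is $1$-Lipschitz for the maximum norm.

(b) A monotone function $\psi$ with values in $[0,1]$ equals $\int_0^1\ind\{\psi>y\}\dd y$, an average of indicators of half-lines. The covariance of two such indicators in coordinates $i,i'$ is, up to sign, a value or a limit of values of $F_{ii'}-F_iF_{i'}$, where $F_{ii'}$ is the joint distribution function. It thus changes by at most $3x$, and the same holds in the diseased group. Now use bilinearity and $\sum_i|c_j(i)|=1$.

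(c) Under $P'$, the standard deviations of $f_j^{P'}$ and $f_j^P$ are at most $1/2$ and differ by at most $\omega_P(x)$. So the variances differ by at most $\omega_P(x)$. Passing to $P$ adds at most $3x\le3\omega_P(x)$. The same applies to $g_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
By Sklar's theorem, the observations may be generated by applying the marginal quantile functions to vectors with uniform marginals. The distance $D(\PP,Q)$ is at most the corresponding distance for these vectors. A bivariate copula is $1$-Lipschitz in each argument. By monotonicity, the latter distance thus exceeds its maximum over the grid $\{1/N,\dots,1\}^2$ by at most $2/N$. Hoeffding's inequality now gives
\[
\Pr\nolimits_Q\{D(\PP,Q)>\eps\}\le4\kappa^2N^2\exp\{-2N(\eps-2/N)^2\}=\delta/N .
\]

Suppose that $D(\PP,Q)\le\eps$. The models $Q$, $(\PP^{(0)},Q^{(1)})$ and $\PP$ are then within $3\eps$ of $P$, and the bound on $s_j(\PP)^2$ is Lemma \ref{lem:stab}(c). Fix $i,j$ and suppress them. Let $F,G,H,W$ belong to $P$, let $F',G'$ belong to $Q$, and let $\FF,\GG$ belong to $\PP$.

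Compare the first maximum in \eqref{eq:var} for $(\FF,G')$ and for $(F',G')$, inserting the maximizer of each into the other. This shows that $\theta(\FF,G')-\theta(F',G')$ lies between the values of
\[
\int\varphi_{G'}\wedge h\dd(\FF-F')
\]
at the heights $h$ of these two pairs. By Lemma \ref{lem:stab}(a), both heights satisfy $|h-H|\le\omega$. The function $\varphi_{G'}\wedge h-\varphi_{G'}\wedge H$ is monotone, with a range of length at most $\omega$. Its integral against $\FF-F'$ is therefore at most $\omega\|\FF-F'\|_\infty$ in absolute value. Treating the second maximum in \eqref{eq:var} likewise, we obtain
\begin{align*}
\Big|\theta(\FF,G')-\theta(F',G')-\int\varphi_{G'}\wedge H\dd(\FF-F')\Big|&\le\omega\|\FF-F'\|_\infty,\\
\Big|\theta(\FF,\GG)-\theta(\FF,G')-\int\chi_{\FF}\wedge W\dd(\GG-G')\Big|&\le\omega\|\GG-G'\|_\infty .
\end{align*}
Add the two expansions and sum over $i$ with the weights $c_j(i)$. This yields
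\[
|\vartheta_j(\PP)-\vartheta_j(Q)-S_j|\le\omega\max_i\|\FF_i-F_i'\|_\infty+\omega\max_i\|\GG_i-G_i'\|_\infty+|U_j|+|V_j|,
\]
where, with all functions taken at the segment $(p_j,q_j)$,
\begin{align*}
U_j&=\sum_ic_j(i)\int(\varphi_{G_i'}\wedge H_i-f_{ij}^P)\dd(\FF_i-F_i'),\\
V_j&=\sum_ic_j(i)\int(\chi_{\FF_i}\wedge W_i-g_{ij}^P)\dd(\GG_i-G_i').
\end{align*}

Put $L=\log(4(\kappa+d)/\gamma)$. The variable $U_j$ is the centred mean of $\alpha$ independent terms bounded by $3\eps$. By Hoeffding's inequality, $|U_j|>6\eps\{L/(2\alpha)\}^{1/2}$ has probability at most $2e^{-L}$. Next condition on the non-diseased sample. If $\max_i\|\FF_i-F_i'\|_\infty\le\eps$, the same argument applies to $V_j$ with $\beta$ in place of $\alpha$. By the DKW inequality, each of the $2\kappa$ uniform norms exceeds $\{L/(2\alpha)\}^{1/2}$ or $\{L/(2\beta)\}^{1/2}$, respectively, with probability at most $2e^{-L}$. These exceptions have total probability at most $\gamma$. Outside them the remainder is at most $(\omega+6\eps)\tau L^{1/2}\le3\omega\tau L^{1/2}$.
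\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
By the integral formulas of Lemma \ref{lem:var}, both (ii) and (iii) say that $H_i(u-,v)=H_i(u+,v)$ and $W_i(u,v-)=W_i(u,v+)$ for all $i$. If $P$ is regular, Lemma \ref{lem:lin} with $Q=P$ and arbitrary fixed $\gamma$ gives $\vartheta(\PP)-\vartheta(P)=S+o_{\Pr}(\tau)$. The central limit theorem yields (i).

Conversely, suppose that $h_1=H(u-,v)>h_0=H(u+,v)$ for some marker. By \eqref{eq:sandwich}, $\varphi_G(F^{-1}(r))$ is at least $h_1$ for $r<u$ and at most $h_0$ for $r>u$. Hence $h_0$ and $h_1$ both attain the first maximum in \eqref{eq:var}. Also, $\varphi_G(\xi)\wedge h_1-\varphi_G(\xi)\wedge h_0$ is $h_1-h_0$ times a Bernoulli$(u)$ variable. Jensen's inequality in $\GG$, followed by \eqref{eq:var}, gives
\[
\E\,\theta(\FF,\GG)-\theta(F,G)\ge\E\max_{k=0,1}\int\varphi_G\wedge h_k\dd(\FF-F)=(h_1-h_0)\,\E(B/\alpha-u)_+,
\]
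where $B$ is binomial with parameters $\alpha$ and $u$. After division by $\tau$, the right side has a positive limit. By the Lipschitz property and the DKW inequality, $\tau^{-1}(\theta(\FF,\GG)-\theta(F,G))$ is uniformly integrable. Every weak limit thus has a positive mean, and (i) fails. A jump of $W$ is treated in the same way, with the second maximum in \eqref{eq:var} and the samples interchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:failure}]
Suppose that $F$ gives masses $\pi$ and $1-\pi$ to $(0,1)$ and $(2,3)$, and that $G$ gives masses $\zeta<1/2$ and $1-\zeta$ to $(1,2)$ and $(3,4)$. Then
\begin{equation}\label{eq:example}
\theta_{1/2,1/2}(F,G)=\zeta\,(\pi-\tfrac12)_++\tfrac12(\tfrac12-\zeta).
\end{equation}
The score $f$ is constant on $(0,1)$ and on $(2,3)$, with values at most $\zeta$ apart. The score $g$ equals $(\pi-1/2)_+$ on $(1,2)$ and $1/2$ on $(3,4)$.

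Take independent markers that are uniform within these intervals. Let $\zeta_i=1/4$ for all $i$, let $\pi_i=1/2$ for $i\le K$, and let $\pi_i=1/4$ for $i>K$. All partial AUCs equal $1/8$. Let $\PP^*$ be the empirical model of a bootstrap sample. With probability tending to one as $N\to\infty$, the formulas above apply to $\PP$ and $\PP^*$. By the central limit theorem for sample and bootstrap proportions, $2K\sqrt N\,\vartheta(\PP)$ and $2K\sqrt N\,(\vartheta(\PP^*)-\vartheta(\PP))$ converge in unconditional distribution to
\[
Y=\frac14\sum_{i\le K}(A_i)_++\sum_{i\le2K}B_i,\qquad
Y'=\frac14\sum_{i\le K}\big[(A_i+A_i')_+-(A_i)_+\big]+\sum_{i\le2K}B_i' ,
\]
respectively. Here $A_i,A_i'\sim\mathcal N(0,1/4)$ and $B_i,B_i'\sim\mathcal N(0,3/64)$ are all independent. As $K\to\infty$, the law of large numbers gives $Y/K\to\mu:=\E(A_1)_+/4>0$ and $Y'/K\to(\sqrt2-1)\mu$.

Under both $\PP$ and $\PP^*$, the covariances between scores of different markers tend to zero in probability. The variance of each score $g$ tends to $3/64$, and that of each score $f$ is at most $1/64+o_{\Pr}(1)$. Hence $2K\sqrt N\,s(\PP)$ and $2K\sqrt N\,s(\PP^*)$ lie in $[0.3\sqrt K,\,0.36\sqrt K]$ with probability tending to one. Put $y=2\mu\sqrt K$. Markov's inequality gives
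\[
\Pr\{t^*>y\}\le\delta^{-1}\Pr\{|\vartheta(\PP^*)-\vartheta(\PP)|/s(\PP^*)>y\}.
\]
Since $\err_P(t^*)\ge\Pr\{R_P>y\}-\Pr\{t^*>y\}$, it follows that
\[
\liminf_{N\to\infty}\err_P(t^*)\ge\Pr\{Y>0.72\mu K\}-\delta^{-1}\Pr\{|Y'|\ge0.6\mu K\}.
\]
For large $K$ this exceeds $x$.

Now fix such a $K$ and any $N$ with $\err_P(t^*)>x$. Convolve every marginal with $\mathcal N(0,h^2)$. As $h\to0$, the marginals converge in total variation, uniformly in $\zeta$, and the partial AUCs converge uniformly as well. They are continuous in $\zeta$, and for $\pi=1/4$ the limit \eqref{eq:example} is strictly decreasing in $\zeta$. By the intermediate value theorem, we can restore the null hypothesis by giving the last $K$ markers a common mass $\zeta_h\to1/4$. The rejection probability is continuous in total variation, so it exceeds $x$ for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
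(a) If $D(\PP,P)\le\eps$, then $t^\sharp\ge t_P(\delta-\delta/N)$. Lemma \ref{lem:lin} therefore gives $\err_P(t^\sharp)\le(\delta-\delta/N)+\delta/N$. Under any $Q$, the Lipschitz property and the DKW inequality give
\[
\max_j|\vartheta_j(\PP)-\vartheta_j(Q)|\le\tau\{\log(8\kappa/\delta)\}^{1/2}
\]
with probability at least $1-\delta/2$. Since $s_j\ge\varrho\tau$ and $\delta-\delta/N\ge\delta/2$, the bound on $t^\sharp$ follows.

(b) We may assume that $\Delta$ is below a small constant depending on $\delta$ and $\sigma_0$, because otherwise the claims hold with a large $C$. In particular $\omega<1$. Note that $1/N\le\eps\le C(\ell/N)^{1/2}$ and $\eps\le\omega\le C\Delta$.

Fix $Q$ with $D(P,Q)\le2\eps$, let $S$ be as in Lemma \ref{lem:lin}, and let $Z\sim\mathcal N(0,\Sigma(P))$. By Lemma \ref{lem:stab}(b), the entries of $\cov_Q(S)-\Sigma(P)$ are at most $6\eps\tau^2$ in absolute value. Suppose that $\min_j\sigma_j(P)\ge m\tau$ and $12\eps\le m^2$. Standardize the coordinates and apply (G1) with $b=\sqrt2/(m\sqrt N)$, then (G2) and (G3). If a rectangle $\mathcal R'$ arises from $\mathcal R$ by moving faces by at most $x\tau$, we get
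\begin{equation}\label{eq:rect}
\big|\Pr\nolimits_Q\{S\in\mathcal R'\}-\Pr\{Z\in\mathcal R\}\big|\le\frac Cm\Big[x\{\log(ed)\}^{1/2}+(\ell^5/N)^{1/4}\Big].
\end{equation}
For now $m=\sigma_0$.

Put $L=\log(4(\kappa+d)/\omega)$ and $T=\{2\log(4d/\delta)\}^{1/2}$. Then $\log(ed)\le L$, $T\le CL^{1/2}$ and $\omega L\le C\Delta$. Write $E_j=\vartheta_j(\PP)-\vartheta_j(Q)$, and apply Lemma \ref{lem:lin} with $\gamma=\omega$. Since $s_j(P)\ge\tau/C$, outside an event of probability $2\omega$ we have
\begin{equation}\label{eq:shift}
|E_j-S_j|+T|s_j(\PP)-s_j(P)|\le C\omega L^{1/2}\tau\qquad\text{for all }j.
\end{equation}
Use \eqref{eq:rect} with $x=C\omega L^{1/2}$, moving the faces once inwards and once outwards. For all $\mu\in\R^d$ and $y\in[0,T]$ this gives
\begin{equation}\label{eq:key}
\Big|\Pr\nolimits_Q\Big\{\max_j\frac{|E_j+\mu_j|}{s_j(\PP)}>y\Big\}-\Pr\Big\{\max_j\frac{|Z_j+\mu_j|}{s_j(P)}>y\Big\}\Big|\le C_1\Delta .
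\end{equation}

The variable $M=\max_j|Z_j|/s_j(P)$ has a continuous distribution. Let $z(x)$ be its $(1-x)$-quantile. A union bound shows that $z(\delta/2)\le T$. Put
\[
\Delta_1=2C_1\Delta+\delta/N,\qquad z_-=z(\delta+\Delta_1),\qquad z_+=z(\delta-\Delta_1),
\]
where we may assume $2\Delta_1\le\delta\wedge(1-\delta)$. By \eqref{eq:key} with $\mu=0$, we have $\err_Q(z_-)>\delta$ and $\err_Q(z_+)\le\delta-\delta/N$. Hence
\[
z_-\le t_Q(\delta)\le t_Q(\delta-\delta/N)\le z_+\qquad\text{whenever }D(P,Q)\le2\eps .
\]
On the event $D(\PP,P)\le\eps$, this covers every model in the definition of $t^\sharp$. So $t_P(\delta)$, $t^*$ and $t^\sharp$ all lie in $[z_-,z_+]$ with probability at least $1-\delta/N$. Applying \eqref{eq:key} with $Q=P$ at $z_\pm$, we conclude that
\[
|\err_P(t)-\delta|\le\Delta_1+C_1\Delta+\delta/N\le C\Delta .
\]
Finally, $M$ is a $1$-Lipschitz function of a standard normal vector, because $\sigma_j\le s_j$. The Gaussian isoperimetric inequality gives
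\[
z_+-z_-\le\Phi^{-1}(1-\delta+\Delta_1)-\Phi^{-1}(1-\delta-\Delta_1)\le C\Delta .
\]

(c) We may assume that $\ell^{1/2}\Delta$ is small. One coordinate has $\sigma_j(P)/s_j(P)\ge\sigma_0/2$, so $z((1+\delta)/2)\ge y_0$ for some $y_0=y_0(\delta,\sigma_0)>0$. It suffices to prove \eqref{eq:key} for $\mu=0$ and $y\in[y_0,T]$, with $\ell^{1/2}\Delta$ in place of $\Delta$. The rest of the proof of (b) then applies unchanged.

Since $s_j(P)\ge\varrho\tau$, the bound \eqref{eq:shift} remains true, and all faces of the rectangles involved have distance at least $y_0\varrho\tau/2$ from the origin. Call $j$ \emph{small} if $\sigma_j(P)^2\le c\tau^2/\ell$, where $c\in(0,\sigma_0^2)$ is a constant to be chosen. As $\eps\ell\le C\Delta^2$, we may assume that $12\eps\le c/\ell$. For small $j$, the variable $S_j$ then has variance at most $2c\tau^2/\ell$ and summands bounded by $c\tau/\ell$. If $c$ is small enough in terms of $y_0\varrho$, Bernstein's inequality gives $\Pr_Q\{|S_j|>y_0\varrho\tau/2\}\le2e^{-\ell}$, and the same bound holds for $Z_j$. Deleting all small coordinates thus changes each rectangle probability by at most $2de^{-\ell}\le1/N$. For the remaining coordinates, \eqref{eq:rect} holds with $m=(c/\ell)^{1/2}$. This gives the required bound.
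\end{proof}

For Theorem \ref{thm:explicit} we need a comparison with explicit constants. We obtain it by Lindeberg's replacement method, with a logistic smoothing of rectangles as used in \cite{cckk26}.

\begin{lemma}\label{lem:lindeberg}
Let $0<h\le1/2$ and $\gamma\in(0,1)$. Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent centred vectors in $\R^d$ with $\|X_k\|_\infty,\|Y_k\|_\infty\le b_k\le h^4$ and $\sum_kb_k^2=1$. Suppose that the covariance entries of $X_k$ and $Y_k$ differ by at most $3h^4b_k^2$. Then, for $z\in\R^d$ and $a_0=h\log(2d/(\gamma h))$,
\[
\Pr\Big\{\exists j:\Big|\sum_kX_k(j)\Big|>z_j+a_0\Big\}\le e^{4h}\Big(\Pr\Big\{\exists j:\Big|\sum_kY_k(j)\Big|>z_j\Big\}+\gamma\Big).
\]
\end{lemma}

\begin{proof}
Define
\[
\Gamma(x)=\frac{\gamma}{2d}\sum_j\big(e^{(x_j-z_j)/h}+e^{(-x_j-z_j)/h}\big),\qquad \phi=\frac{\Gamma}{1+\Gamma}.
\]
If $|x_j|\le z_j$ for all $j$, then $\phi(x)\le\gamma$. If $|x_j|>z_j+a_0$ for some $j$, then $\phi(x)\ge1/(1+h)\ge e^{-h}$. So it suffices to show that $\E\phi(\sum_kX_k)\le e^{3h}\E\phi(\sum_kY_k)$.

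The absolute values of the partial derivatives of $\Gamma$ of order $r$ sum to at most $h^{-r}\Gamma$. By the chain rule, the corresponding sums for $\phi$, of orders two and three, are at most
\[
h^{-2}\phi(1-\phi)(1+2\phi)\le\tfrac98h^{-2}\phi,\qquad h^{-3}\phi(1-\phi)(1+6\phi+6\phi^2)\le3h^{-3}\phi .
\]
If $\|y\|_\infty\le h^4$, then $\Gamma(x+y)\le e^{1/8}\Gamma(x)$ and hence $\phi(x+y)\le e^{1/8}\phi(x)$. Taylor's formula at $x$ therefore gives
\[
\E\phi(x+X_k)-\E\phi(x+Y_k)\le\big(\tfrac{27}{16}h^2+e^{1/8}h\big)b_k^2\phi(x)\le2hb_k^2\phi(x)\le3hb_k^2\,\E\phi(x+Y_k).
\]
Replace the $X_k$ by the $Y_k$ one at a time, and use $\prod_k(1+3hb_k^2)\le e^{3h}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Fix the data, denote their empirical model by $P_0$, and assume $\bar t<\infty$. All quantities in Definition \ref{def:explicit} are now constants, and $\PP$ denotes the empirical model of a new sample. Put $h=\eps^{1/4}$ and $\gamma=\delta\hat\omega$. From $\delta'>0$ and $\hat\omega\ge3\eps$ we get $\gamma<1$ and $12h^4<e^{-4h}$, so that $h<1/2$. Let
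\[
a_1=3\hat\omega\{\log(4(\kappa+d)/\gamma)\}^{1/2},\qquad z_j=(1+\nu)^{1/2}\,t_{P_0}(\delta')\,s_j(P_0)/\tau+a_1 .
\]
Since $\eps\ge N^{-1/2}$, the number $a_0$ of Lemma \ref{lem:lindeberg} is at most $h\log(dN/\delta)$. Thus $2a_1+a_0\le a$.

Let $D(Q,P_0)\le\eps$. We apply Lemma \ref{lem:lin} with the scores of $P_0$, first under $P_0$ and then under $Q$. In both cases its conclusion includes $|s_j(\PP)^2/s_j(P_0)^2-1|\le\nu$. The first application gives
\[
\Pr\nolimits_{P_0}\{\exists j:|S_j|/\tau>z_j\}\le\delta'+\gamma+\delta/N .
\]
By Lemma \ref{lem:stab}(b), the summands of $S/\tau$ under $Q$ and under $P_0$ satisfy the assumptions of Lemma \ref{lem:lindeberg}, with $b_k$ equal to $1/(\alpha\tau)$ or $1/(\beta\tau)$. Hence
\[
\Pr\nolimits_Q\{\exists j:|S_j|/\tau>z_j+a_0\}\le e^{4h}(\delta'+2\gamma+\delta/N).
\]
Outside this event and the exceptional event of the second application, we have for all $j$
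\[
|\vartheta_j(\PP)-\vartheta_j(Q)|\le(1+\nu)^{1/2}\,t_{P_0}(\delta')\,s_j(P_0)+a\tau\le\bar t\,s_j(\PP).
\]
Since $3/N\le\hat\omega$, it follows that
\[
\err_Q(\bar t)+\delta/N\le e^{4h}(\delta'+3\gamma+3\delta/N)\le e^{4h}(\delta'+4\delta\hat\omega)=\delta .
\]
So $t_Q(\delta-\delta/N)\le\bar t$ for every such $Q$, which proves $t^\sharp\le\bar t$.

For the second claim, return to the notation of the proof of Theorem \ref{thm:main}(b). We may assume that $\bar\Delta$ is small, and we note that $\eps^{1/4}\ell^{3/2}\le C\bar\Delta$. On the event $D(\PP,P)\le\eps$, Lemma \ref{lem:stab} gives $\hat\omega\le2\omega$ and $\hat m^2\ge\sigma_0^2-4\omega$. Hence $\nu\le C\omega$ and $\delta'\ge\delta-C\bar\Delta$. By \eqref{eq:key}, $t_{\PP}(\delta')\le z(\delta-C_2\bar\Delta)\le T$ for a suitable $C_2$. Therefore
\[
z_-\le t^\sharp\le\bar t\le z(\delta-C_2\bar\Delta)+C\big(\omega L^{1/2}+\eps^{1/4}\ell\big)\le z(\delta-C_3\bar\Delta),
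\]
where the last step uses (G3). The proof is completed as for Theorem \ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Let $\tilde S\in\R^\kappa$ be the vector $S$ for the coordinate vectors in place of the contrasts. Then $S_j=\langle c_j,\tilde S\rangle$, so rectangles for $S$ are convex sets for $\tilde S$. By Lemma \ref{lem:stab}(b), the covariance of $\tilde S/\tau$ under $Q$ is within $O(\eps)$ of that under $P$, which has a nonsingular limit. The two centred normal laws with these covariances are therefore within $O(\eps)$ in total variation.

For independent centred $X_k\in\R^\kappa$ whose sum has identity covariance, the error of the normal approximation over convex sets is at most $C\kappa^{1/4}\sum_k\E\|X_k\|_2^3$ \cite{bentkus}. Here this is $O(N^{-1/2})$. So \eqref{eq:rect} holds with $\eps$ in place of $(\ell^5/N)^{1/4}$. The proof of Theorem \ref{thm:main}(b) now applies with $\Delta$ replaced by $\omega\log(2+\kappa d/\omega)=O(N^{-1/2}\log^{3/2}N)$.
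\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
We may assume that $\Delta$ is small. Both critical values lie in $[z_-,z_+]$ with probability at least $1-\delta/N$. Apply \eqref{eq:key} with $Q=P$, $\mu=\vartheta(P)$ and $y=z_\pm$. As $|z_\pm-z(\delta)|\le C\Delta$, the claim follows from (G3).
\end{proof}

\end{document}
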